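\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\VCV}{\mathrm{VCV}}
\newcommand{\cE}{\mathcal E}
\title{The Price of Visibility: The Exact Frontier for Adaptation\\ to Unknown Moments in Heavy-Tailed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A bandit learner with a limited exploration budget can find the optimal arm only for some reward laws. Do and Nguyen described these laws up to large constant factors, through a visibility condition with parameters \((a,q)\). We describe them exactly, through an inequality between relative entropy and the standardized shift of the mean. One studentized index meets the budget up to a factor \(1+o(1)\), uniformly over all instances whose optimal law satisfies the inequality. Every other law forces polynomial regret, and we determine the exponent. We then compute both optimal budget constants of the visibility class. The allowance is \(1/\log\frac1{1-q}\). The scale constant is the root of an explicit integral equation, and a Pareto tail of index \(1+(1+a^2)^{-1/2}\) is extremal. It exceeds the known lower bound \(\sqrt{a^2+2}\) for every \(a>0\) and is at most \(\sqrt{2a^2+2}\), where the known upper bound was \(4000(1+a)\).
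\end{abstract}

\section{Introduction}

A learner that does not know the scale of its rewards has to read it off the data, and the data can miss the rare rewards that make an arm optimal. Given a variance bound \(\sigma^2\), robust UCB needs about \((\sigma/\Delta)^2\log T\) pulls to discard an arm with gap \(\Delta\) over \(T\) rounds \citep{bubeck}. Without such a bound the rate is lost \citep{genalti24}, and \citet{genalti25} asked for the best assumption that restores it.

\citet{do} gave an answer up to constants. They call a law visible, or \(\VCV(a,q)\), when deleting any event of probability \(p\le q\) lowers its mean by at most \(a\sqrt{p/(1-p)}\) standard deviations of what remains. They assign a strategy the variance budget \((C_0,C_1)\) when, against a deterministic optimal arm, it pulls a competitor at most \([C_0+(C_1\sigma/\Delta)^2]\log T\) times in expectation. Their main theorem shows that the budget \((40+50/q,\,4000(1+a))\) suffices for a visible optimal arm, and that \(C_0\ge1/d_q\) and \(C_1\ge\sqrt{a^2+2}\) are necessary, where \(d_q=-\log(1-q)\). It also shows that laws outside \(\VCV(4C_1,\min\{1/2,1/(8C_0)\})\) force polynomial regret. The two bounds on the coefficient of \(\sigma^2/\Delta^2\) differ by a factor of at least \(8\times10^6\), and for a given budget the laws between the sufficient and the necessary class are unclassified.

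This paper closes both gaps. For a visible optimal arm we obtain
\begin{equation}\label{eq:headline}
\E[N_i(T)]\le(1+o(1))\Bigl(\frac1{\sqrt{d_q}}+\kappa(a)\frac{\sigma_i}{\Delta_i}\Bigr)^2\log T
\end{equation}
for the number of pulls of arm \(i\), uniformly over instances, with an explicit constant \(\kappa(a)\). Neither \(1/\sqrt{d_q}\) nor \(\kappa(a)\) can be lowered, however much the other is raised.

\subsection{Our results}

\textbf{The exact frontier.} Let a budget allow \(g(\sigma/\Delta)\log T\) pulls. Theorem~\ref{thm:main} shows that it is enough for an optimal law \(\nu\) if and only if
\[
\KL(\pi\Vert\nu)\;g\Bigl(\frac{\sigma(\pi)}{\mu_\nu-\mu_\pi}\Bigr)\ge1
\qquad\text{for every law \(\pi\) with a smaller mean.}
\]
One strategy serves all these laws. If the infimum of the left side is \(\eta<1\), the best regret exponent on \(\nu\) is \(1-\eta\). The same holds when \(\sigma\) is a central scale of any order in \((1,2]\).

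\textbf{The constants of visibility.} The main technical result, Theorem~\ref{thm:entropy}, turns visibility into the entropy inequality behind \eqref{eq:headline}. Visibility bounds the expectation of the positive part of certain parabolas. We construct a mixture of these functions that equals a Gaussian weight on the positive half-line and dominates it on the negative one. Because of the equality, nothing is lost in the limit on a Pareto tail, which exhausts the visibility constraint at all scales at once. The earlier lower bound used one rare atom, and hence one scale.

\textbf{Competitors with heavier tails.} The learner behind \eqref{eq:headline} also adapts to every smaller moment of a competitor. Up to the factor \(1+o(1)\), it meets the all-exponent benchmark of \citet{do} with constants \((3+16/q,\,58(1+a))\), and its regret is logarithmic when competitors are merely integrable (Theorem~\ref{thm:learner}). Our \(o(1)\) terms depend on the budget and vanish slowly, so we claim no improvement at small horizons.

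\subsection{Related work}

\textbf{Unknown moments.} The closest work is \citet{do}. We take from it visibility, the idea of a budget, and the Bernoulli example behind the allowance bound. Other sufficient conditions for adaptation are truncated non-positivity \citep{genalti24} and symmetry \citep{tamas}. \citet{genalti26} determine the cost of adaptation under no assumption. \citet{hammouda} find the order of the shortest confidence intervals under an unknown variance.

\textbf{Information bounds.} Our entropy condition is the lower bound of \citet{lai} and \citet{bk}, read as a constraint on the optimal law, and our converse is the usual change of measure \citep{garivier}. \citet{ramdas} characterizes the classes on which one policy attains that bound at each fixed instance, with all arms in the class. He also uses fresh blocks to control delayed decisions, as we do. Here only the optimal arm is restricted, the guarantee is uniform over instances, and the constants are evaluated.

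\textbf{Self-normalization.} Empirical-variance indices are classical \citep{audibert}, and the form of ours follows the Gaussian indices of \citet{bk} and \citet{cowan}. Its analysis combines the conditioning argument of \citet{csiszar} with a union over scales, as in the self-normalized large deviations of \citet{shao}. Gaussian weights are a standard tool in that theory \citep{delapena}. The number \(\kappa(a)\) has also appeared there: \(\kappa(a)^{-2}\) is the tail constant of self-normalized sums attracted to a one-sided stable law, predicted by \citet{logan} and established by \citet{shao}. What we add is that this law is the worst case of the whole visibility class.

\section{Model, budgets and the entropy condition}

Arm \(i\in\{1,\dots,K\}\) yields independent rewards from an integrable law \(\nu_i\). One arm has the largest mean \(\mu^\star\), and each competitor has a gap \(\Delta_i>0\). A strategy knows the horizon \(T\ge3\), and its regret is \(R_T=\sum_i\Delta_i\E[N_i(T)]\). It is \emph{uniformly efficient} on an instance when \(R_T\) grows more slowly than every positive power of \(T\). We write \(\delta_x\) for a point mass, \(\kl\) for the binary relative entropy, and \(\mu_\pi\) for the mean of \(\pi\). For \(0<\varepsilon\le1\), put
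\[
\gamma_\varepsilon=\frac\varepsilon{1+\varepsilon},\qquad
\sigma_\varepsilon(\pi)=\bigl(\E_\pi|X-\mu_\pi|^{1+\varepsilon}\bigr)^{1/(1+\varepsilon)}.
\]

\begin{definition}[Visibility; \citealp{do}]
For an integrable law \(\nu\) and a Borel set \(E\), let
\[
p=\nu(E^c),\qquad b_E=\int_{E^c}(x-\mu_\nu)\,d\nu,\qquad v_E=\inf_z\int_E(x-z)^2\,d\nu.
\]
For \(a\ge0\) and \(0<q\le1/2\), the class \(\VCV(a,q)\) consists of the laws with \(b_E\le a\sqrt{pv_E}\) whenever \(0<p\le q\) and \(v_E<\infty\).
\end{definition}

\begin{definition}[Budget]
A budget at exponent \(\varepsilon\) is a function
\[
g(r)=C_0+C'r+(C_1r)^{1/\gamma_\varepsilon},\qquad C_0,C_1>0,\quad C'\ge0,
\]
with \emph{allowance} \(C_0\) and \emph{scale constant} \(C_1\). A strategy \emph{respects} \(g\) if, on each two-armed instance \((\delta_\theta,\pi)\) with \(\theta>\mu_\pi\) and \(\sigma_\varepsilon(\pi)<\infty\),
\begin{equation}\label{eq:budget}
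\limsup_{T\to\infty}\frac{\E[N_2(T)]}{\log T}\le g\Bigl(\frac{\sigma_\varepsilon(\pi)}{\theta-\mu_\pi}\Bigr).
\end{equation}
\end{definition}

The variance budget \((C_0,C_1)\) of \citet{do} is the case \(\varepsilon=1\), \(C'=0\), with the inequality required at every \(T\ge3\). Our lower bounds therefore apply to it. Corollary~\ref{cor:class} carries the upper bound over as well.

\begin{definition}[Entropy class]
For a budget \(g\) at exponent \(\varepsilon\) and an integrable law \(\nu\), let
\[
\eta_g(\nu)=\inf\Bigl\{\KL(\pi\Vert\nu)\,g\Bigl(\frac{\sigma_\varepsilon(\pi)}{\mu_\nu-\mu_\pi}\Bigr):\ \mu_\pi<\mu_\nu,\ \sigma_\varepsilon(\pi)<\infty\Bigr\},
\]
and let \(\cE(g)=\{\nu:\eta_g(\nu)\ge1\}\).
\end{definition}

Point masses have \(\eta_g=\infty\), so they belong to every entropy class.

\section{The exact frontier}

Set \(\kappa(0)=\sqrt2\). For \(a>0\), put \(\alpha=1+(1+a^2)^{-1/2}\in(1,2)\) and \(\kappa(a)=2\sqrt\beta\), where \(\beta>0\) solves
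\begin{equation}\label{eq:beta}
\int_0^\infty\frac{e^{-y-\beta y^2}-1+y}{y^{1+\alpha}}\,dy=0.
\end{equation}
The integral is continuous and strictly decreasing in \(\beta\), is positive at \(\beta=0\), and tends to \(-\infty\). The root therefore exists and is unique. Appendix~\ref{app:mixture} shows that
\begin{equation}\label{eq:kappa}
a^2+2<\kappa(a)^2<2a^2+2\quad(a>0),\qquad \lim_{a\to\infty}\frac{\kappa(a)}a=\frac2{\sqrt\pi}.
\end{equation}

\begin{theorem}[Exact frontier]\label{thm:main}
Let \(g\) be a budget at exponent \(\varepsilon\in(0,1]\).

\textup{(i) Achievability.} There is a sequence \(\zeta_T\to0\), depending only on \(g\), such that the strategy ST-UCB of Section~\ref{sec:learner} satisfies
\[
\E[N_i(T)]\le(1+\zeta_T)\,g\bigl(\sigma_\varepsilon(\nu_i)/\Delta_i\bigr)\log T
\]
for all \(K\), all \(T\ge3\) and all competitors \(i\), whenever the optimal law is in \(\cE(g)\). In particular it respects \(g\).

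\textup{(ii) Law-by-law converse.} Let \(\eta_g(\nu)<\eta'<1\). There is \(\theta<\mu_\nu\) such that every strategy respecting \(g\) has \(R_T(\delta_\theta,\nu)\ge T^{1-\eta'}\) for all large \(T\). The exponent is exact: one strategy respects \(g\) and has \(R_T\le T^{1-\eta_g(\nu)+o(1)}\) on every instance with an optimal law \(\nu\notin\cE(g)\) and competitors of finite scale \(\sigma_\varepsilon\).

\textup{(iii) Exchange.} Let \(\varepsilon=1\), \(a\ge0\) and \(0<q\le1/2\). Then
\[
\VCV(a,q)\subseteq\cE(g_{a,q}),\qquad g_{a,q}(r)=\bigl(d_q^{-1/2}+\kappa(a)r\bigr)^2.
\]
Both the allowance and the scale constant of \(g_{a,q}\) are optimal: a strategy that respects \(g\) can be uniformly efficient on all two-armed instances with optimal law in \(\VCV(a,q)\) only if
\[
C_0\ge1/d_q\qquad\text{and}\qquad C_1\ge\kappa(a).
\]
\end{theorem}

\begin{proof}[Proof of the lower bound in (ii)]
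By the definition of \(\eta_g\) and the continuity of \(g\), there are a law \(\pi\) and \(\theta\in(\mu_\pi,\mu_\nu)\) with
\[
\eta'':=\KL(\pi\Vert\nu)\,g\bigl(\sigma_\varepsilon(\pi)/(\theta-\mu_\pi)\bigr)<\eta'.
\]
Let \(\Prob_0\) and \(\Prob_1\) refer to the instances \((\delta_\theta,\pi)\) and \((\delta_\theta,\nu)\), and let \(F=\{N_2(T)\le T/2\}\). By \eqref{eq:budget} and Markov's inequality, \(\Prob_0[F]\to1\). The chain rule and data processing give
\[
(\eta''+o(1))\log T\ge\E_0[N_2(T)]\KL(\pi\Vert\nu)\ge\kl(\Prob_0[F],\Prob_1[F])\ge\Prob_0[F]\log\frac1{\Prob_1[F]}-\log2.
\]
Hence \(R_T(\delta_\theta,\nu)\ge(\mu_\nu-\theta)\frac T2\Prob_1[F]\ge T^{1-\eta''-o(1)}\).
\end{proof}

Part (i) and the upper bound in (ii) are contained in Theorem~\ref{thm:learner}. The inclusion in (iii) is Theorem~\ref{thm:entropy}, and Appendix~\ref{app:exchange} proves the two lower bounds. The converse of \citet{do} uses the alternatives \(\pi=\nu(\cdot\mid E)\). For a variance budget these give \(\eta_g(\nu)\le d_p[C_0+C_1^2(1-p)v_E/b_E^2]\) when \(b_E>0\), which is already at most half of their exponent \(\eta\).

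\begin{corollary}[Classes and finite-horizon budgets]\label{cor:class}
\textup{(i)} Let \(\mathcal D\) be a class of integrable laws. Some strategy respects \(g\) and is uniformly efficient whenever the optimal law is in \(\mathcal D\) if and only if \(\mathcal D\subseteq\cE(g)\).

\textup{(ii)} Call a positive pair \((C_0,C_1)\) feasible if some strategy has this variance budget at every \(T\ge3\) and is uniformly efficient whenever the optimal law is in \(\VCV(a,q)\). Then
\[
\frac1{d_qC_0}+\frac{\kappa(a)^2}{C_1^2}<1
\quad\Longrightarrow\quad(C_0,C_1)\text{ is feasible}\quad\Longrightarrow\quad
C_0>\frac1{d_q}\ \text{ and }\ C_1\ge\kappa(a).
\]
The infima of the feasible \(C_0\) and \(C_1\) are thus \(1/d_q\) and \(\kappa(a)\).
\end{corollary}

Part (i) combines Theorem~\ref{thm:main}(ii) with Theorem~\ref{thm:learner}. Part (ii) is proved in Appendix~\ref{app:exchange}. The argument for its strict inequality also shows that the linear term of \(g_{a,q}\) cannot be dropped.

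\section{One learner for every budget}\label{sec:learner}

The learner evaluates the budget on the sample and abandons an arm once that budget is spent. For a sample of size \(n\), let \(\bar X\) be its mean and let \(\widehat\sigma=(n^{-1}\sum_j|X_j-\bar X|^{1+\varepsilon})^{1/(1+\varepsilon)}\). Its upper bound at level \(L\) is
\[
u_L=\bar X+\frac{\widehat\sigma}{g^{-1}(n/L)}\quad\text{if }n>C_0L,\qquad u_L=+\infty\quad\text{otherwise}.
\]
For every real \(\mu\),
\begin{equation}\label{eq:invert}
u_L<\mu\quad\Longleftrightarrow\quad\bar X<\mu\ \text{ and }\ L\,g\Bigl(\frac{\widehat\sigma}{\mu-\bar X}\Bigr)<n.
\end{equation}

Put \(\Lambda=\log T\). For each length \(n\) in the grid \(\{\lceil(1+1/\Lambda)^j\rceil:j\ge0\}\), cut the first \(n\lceil\Lambda\rceil\) rewards of an arm into \(\lceil\Lambda\rceil\) consecutive \emph{windows} of length \(n\). A \emph{\(k\)-trimming} of a window is a nonempty sample obtained by deleting its \(k_-\) smallest and \(k_+\) largest values, for some integers \(0\le k_\pm\le k\). We use two settings:
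\[
\text{fine: }(k,L)=\bigl(\sqrt\Lambda,\ \Lambda+\Lambda/\log\Lambda\bigr),\qquad
\text{coarse: }(k,L)=(\Lambda,\ 6\Lambda).
\]
The index of an arm is the minimum of \(u_L\) over both settings and all \(k\)-trimmings of its completed windows, with \(\min\emptyset=+\infty\). ST-UCB (studentized trimmed UCB) pulls an arm of largest index. The fine setting yields the exact constant, and the coarse one handles competitors of infinite scale.

\begin{theorem}[ST-UCB]\label{thm:learner}
Let \(g\) be a budget at exponent \(\varepsilon\). There is a sequence \(\zeta_T\to0\), depending only on \(g\), such that the following hold for all \(K\), all \(T\ge3\), every optimal law \(\nu\) and every competitor \(i\).

\textup{(a)} If \(\nu\in\cE(g)\), then \(\E[N_i(T)]\le(1+\zeta_T)\,g(\sigma_\varepsilon(\nu_i)/\Delta_i)\log T\).

\textup{(b)} If \(\nu\in\cE(g)\) and \(g(r)\le\bar C_0+(\bar C_1r)^{1/\gamma_\varepsilon}\) for all \(r\ge0\), then
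\[
\E[N_i(T)]\le(1+\zeta_T)\log T\left[3+8\bar C_0+\inf_{0<\varepsilon'\le\varepsilon}\Bigl(\frac{(2+28\bar C_1)\,\sigma_{\varepsilon'}(\nu_i)}{\Delta_i}\Bigr)^{1/\gamma_{\varepsilon'}}\right].
\]
Even if all these scales are infinite, \(\E[N_i(T)]=O(\log T)\) with an instance-dependent constant.

\textup{(c)} If only the fine setting is used, \textup{(a)} still holds. For \(\nu\notin\cE(g)\) its bound then holds with the additional term \(T^{1-\eta_g(\nu)+\zeta_T}\).
\end{theorem}

Appendix~\ref{app:learner} contains the proof. The reason for optimism is that a sample conditioned on giving too low a bound has a marginal law \(\pi\) with low mean and small scale. The entropy condition prices exactly such laws. Since \(d_q\ge q\), \eqref{eq:kappa} gives \(g_{a,q}(r)\le2/q+(2(1+a)r)^2\), and (b) yields the constants \((3+16/q,\,58(1+a))\) stated in the introduction.

\section{From visibility to entropy}

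\begin{theorem}[Entropy inequality for visible laws]\label{thm:entropy}
Let \(\nu\in\VCV(a,q)\), and let \(\pi\) have finite variance \(\sigma^2\) and \(\Delta=\mu_\nu-\mu_\pi>0\). Then
\[
\frac1{\sqrt{\KL(\pi\Vert\nu)}}\le\frac1{\sqrt{d_q}}+\kappa(a)\frac\sigma\Delta.
\]
\end{theorem}

The constant enters through the following lemma, proved in Appendix~\ref{app:mixture}. For \(S>0\), write
\[
Q_S(x)=S-x-\frac{a^2x^2}{4S}.
\]

\begin{lemma}[A mixture of parabolas]\label{lem:mixture}
Let \(a>0\) and let \(\beta\) solve \eqref{eq:beta}. There is an atomless random variable \(S>0\) with \(\E[S]=1\) and \(\E[a^2/(4S)]=\beta-\frac12\) such that, for every real \(x\),
\[
\E[Q_S(x)^+]\ge e^{-x-\beta x^2}\qquad\text{and}\qquad\Prob[Q_S(x)>0]\ge e^{-2\beta x^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The classes grow with \(a\), and \(\kappa(a)\to\sqrt2\) as \(a\downarrow0\) by \eqref{eq:kappa}, so we may assume \(a>0\). Let \(D=\KL(\pi\Vert\nu)>0\). The claim is trivial if \(D\ge d_q\), so let \(s=\sqrt{D/d_q}\in(0,1)\). Suppose that it fails, which means
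\begin{equation}\label{eq:contra}
4\beta\sigma^2D<(1-s)^2\Delta^2.
\end{equation}
Everything is invariant under increasing affine maps of the rewards. We normalize so that
\[
\mu_\pi=0,\qquad Z:=1+\Delta=e^\ell,\qquad\text{where }\ell=\frac{2D}{1+s}.
\]
We shall construct a positive function \(G\) with \(\E_\nu[G]\le1\) and \(\E_\pi[\log G]>D\). This contradicts the inequality \(\E_\pi[\log G]\le D+\log\E_\nu[G]\), which follows from Jensen's inequality.

\emph{The core.} Let \(t=\inf\{y\ge0:\nu(|X|>y)\le q\}\), so that \(\nu(|X|>t)\le q\le\nu(|X|\ge t)\). We claim that
\begin{equation}\label{eq:core}
q(1-s)^2t^2\le\sigma^2.
\end{equation}
Write \(\pi(|X|\ge t)=qv^2\) with \(v\ge0\). Since \(qv^2t^2\le\sigma^2\), it suffices to show \(v\ge1-s\). If \(v<1\), data processing and the monotonicity of \(\kl\) give
\[
D\ge\kl(qv^2,q)=\int_{qv^2}^q\frac{y-qv^2}{y(1-y)}\,dy=\int_0^1\Bigl(1-\frac{v^2}z\Bigr)^+\frac q{1-qz}\,dz.
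\]
Both factors are nondecreasing in \(z\). Chebyshev's integral inequality and \(v\log v\ge v-1\) therefore give \(D\ge d_q(1-v^2+2v^2\log v)\ge d_q(1-v)^2\), as required.

\emph{The test function.} For fixed \(S>0\), the set \(E=[-t,t]\cup\{Q_S>0\}\) is bounded and omits probability \(p\le q\). Visibility gives
\[
\int_E(\Delta-x)\,d\nu=b_E\le a\sqrt{pv_E}\le Sp+\frac{a^2}{4S}\int_Ex^2\,d\nu,
\]
which is also true if \(p=0\). Equivalently, \(\int_E(Q_S+\Delta)\,d\nu\le S\). Averaging over the variable \(S\) of Lemma~\ref{lem:mixture}, we obtain \(\E_\nu[G]\le1\) for
\[
G(x)=\begin{cases}Z-x-(\beta-\frac12)x^2,&|x|\le t,\\[2pt]
\E[Q_S(x)^+]+\Delta\,\Prob[Q_S(x)>0],&|x|>t.\end{cases}
\]

\emph{A quadratic bound on its logarithm.} For \(|x|>t\), the lemma and the convexity of the exponential give
\[
\frac{G(x)}Z\ge\frac{e^{-x-\beta x^2}+\Delta e^{-2\beta x^2}}{1+\Delta}\ge\exp\Bigl(-\frac{x+(1+2\Delta)\beta x^2}Z\Bigr).
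\]
For \(|x|\le t\), factor \(G(x)/Z=(1-r_1x)(1-r_2x)\). The numbers \(r_j\) are real because \(\beta>1/2\), and
\[
r_1+r_2=\frac1Z,\qquad r_1^2+r_2^2=\frac1{Z^2}+\frac{2\beta-1}Z\le\frac{2\beta}Z.
\]
Thus \(|r_jx|\le\omega:=t\sqrt{2\beta/Z}\), and we check below that \(\omega<1\). Apply \(\log(1-y)\ge-y-y^2/(2(1-\omega))\), valid for \(|y|\le\omega\), to both factors. The two cases together show that \(G>0\) and that, for every \(x\),
\begin{equation}\label{eq:logG}
\log G(x)\ge\ell-\frac xZ-\Gamma\,\frac{\beta x^2}Z,\qquad\Gamma=\max\Bigl\{1+2\Delta,\ \frac1{1-\omega}\Bigr\}.
\end{equation}

\emph{The constants.} We have \(\ell=2s^2d_q/(1+s)\le s\log2\). Hence \(\Delta\le2^s-1\le s\) and
\[
\frac{\Delta^2}Z=2\cosh\ell-2\le\ell^2\Bigl(1+\frac{\ell^2}{11}\Bigr)\le\ell^2\Bigl(1+\frac{s^2}{20}\Bigr).
\]
With \eqref{eq:contra}, this gives
\begin{equation}\label{eq:var}
\frac{\beta\sigma^2}Z<\Bigl(1+\frac{s^2}{20}\Bigr)\Bigl(\frac{1-s}{1+s}\Bigr)^2D.
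\end{equation}
By \eqref{eq:core}, \eqref{eq:var} and \(d_q/q\le2\log2\),
\[
\omega^2\le2.1\,\frac{d_q}q\,\frac{s^2}{(1+s)^2}\le\Bigl(\frac{7s}{4(1+s)}\Bigr)^2<1,
\qquad\text{so}\qquad\frac1{1-\omega}\le\frac{1+s}{1-3s/4}.
\]
Now \((1+s^2/20)(1-s)\le1-3s/4\) and \((1+s^2/20)(1+2s)\le1+2s+2s^2\le(1+s)/(1-s)\). Therefore \((1+s^2/20)\Gamma\le(1+s)/(1-s)\). Integrating \eqref{eq:logG} under \(\pi\) and using \eqref{eq:var} gives
\[
\E_\pi[\log G]>\ell-\frac{1-s}{1+s}D=D,
\]
which is the required contradiction.
\end{proof}

\section{Consequences and conclusion}

\textbf{Symmetric rewards.} The entropy condition can be checked without passing through visibility. If \(Y=X-\mu_\nu\) is symmetric under \(\nu\), then \(\cosh y\le e^{y^2/2}\) gives the classical bound \(\E_\nu[e^{-\lambda Y-\lambda^2Y^2/2}]\le1\). In the notation of Theorem~\ref{thm:entropy},
\[
\KL(\pi\Vert\nu)\ge\sup_\lambda\Bigl\{\lambda\Delta-\frac{\lambda^2}2(\sigma^2+\Delta^2)\Bigr\}=\frac1{2+2\sigma^2/\Delta^2}.
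\]
The budget \(2+2r^2\) therefore serves every integrable symmetric optimal law. Shifting a Gaussian law shows that the coefficient of \(r^2\) is optimal. The budget obtained for this class by \citet{do} is about \(240+7.9\times10^7\,r^2\).

\textbf{Conclusion.} For each budget there is a weakest assumption on the optimal arm, namely membership in \(\cE(g)\), and on the visibility class both optimal constants are now known. Two questions are left open. What is the exact boundary of the feasible pairs in Corollary~\ref{cor:class}(ii), between its two asymptotes? What replaces \(\kappa(a)\) for the visibility classes that \citet{do} define with moments of order below two?

\begin{thebibliography}{99}\small
\bibitem[Audibert et~al.(2009)]{audibert} J.-Y. Audibert, R. Munos and C. Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoret. Comput. Sci.} 410:1876--1902, 2009.
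\bibitem[Bubeck et~al.(2013)]{bubeck} S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. \emph{IEEE Trans. Inform. Theory} 59:7711--7717, 2013.
\bibitem[Burnetas and Katehakis(1996)]{bk} A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Adv. Appl. Math.} 17:122--142, 1996.
\bibitem[Cowan et~al.(2018)]{cowan} W. Cowan, J. Honda and M. N. Katehakis. Normal bandits of unknown means and variances. \emph{J. Mach. Learn. Res.} 18, 2018.
\bibitem[Csisz\'ar(1984)]{csiszar} I. Csisz\'ar. Sanov property, generalized \(I\)-projection and a conditional limit theorem. \emph{Ann. Probab.} 12:768--793, 1984.
\bibitem[de~la Pe\~na et~al.(2004)]{delapena} V. H. de la Pe\~na, M. J. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32:1902--1933, 2004.
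\bibitem[Do and Nguyen(2026)]{do} N. T. Do and D. H. Nguyen. Visible tails: characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.
\bibitem[Garivier et~al.(2019)]{garivier} A. Garivier, P. M\'enard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Math. Oper. Res.} 44:377--399, 2019.
\bibitem[Genalti et~al.(2024)]{genalti24} G. Genalti, L. Marsigli, N. Gatti and A. M. Metelli. \((\varepsilon,u)\)-adaptive regret minimization in heavy-tailed bandits. \emph{COLT}, 2024.
\bibitem[Genalti and Metelli(2025)]{genalti25} G. Genalti and A. M. Metelli. Open problem: regret minimization in heavy-tailed bandits with unknown distributional parameters. \emph{COLT}, 2025.
\bibitem[Genalti and Metelli(2026)]{genalti26} G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
\bibitem[Hammouda et~al.(2026)]{hammouda} I. Hammouda, S. Minsker and M. Ndaoud. Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799, 2026.
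\bibitem[Lai and Robbins(1985)]{lai} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} 6:4--22, 1985.
\bibitem[Logan et~al.(1973)]{logan} B. F. Logan, C. L. Mallows, S. O. Rice and L. A. Shepp. Limit distributions of self-normalized sums. \emph{Ann. Probab.} 1:788--809, 1973.
\bibitem[Ramdas(2026)]{ramdas} A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.
\bibitem[Shao(1997)]{shao} Q.-M. Shao. Self-normalized large deviations. \emph{Ann. Probab.} 25:285--328, 1997.
\bibitem[Tam\'as et~al.(2025)]{tamas} A. Tam\'as, S. Szentp\'eteri and B. Cs\'aji. Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. \emph{AISTATS}, 2025.
\end{thebibliography}

\appendix

\section{The mixture of parabolas}\label{app:mixture}

Fix \(a>0\) and write
\[
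\vartheta=\alpha-1\in(0,1),\qquad f(x)=e^{-x-\beta x^2},\qquad\chi(x)=1+2\beta x.
\]
Then \(a^2=(1-\vartheta^2)/\vartheta^2\), \(f'=-\chi f\), \(f''=(\chi^2-2\beta)f\) and \(f'''=\chi(6\beta-\chi^2)f\). Two integrations by parts turn \eqref{eq:beta} into \(\int_0^\infty y^{-\vartheta}f''\,dy=0\). A further integration by parts gives the first identity below, and \(\chi^2=\chi+2\beta y\chi\) then gives the second:
\begin{equation}\label{eq:moments}
\int_0^\infty y^{1-\vartheta}\chi f\,dy=(1-\vartheta)\int_0^\infty y^{-\vartheta}f\,dy,\qquad
\int_0^\infty y^{-\vartheta}(2\beta\vartheta-\chi)f\,dy=0.
\end{equation}
The second identity forces \(2\beta\vartheta>1\), and in particular \(\beta>1/2\).

We use the following \emph{sign rule}. If a function on \((0,\infty)\) tends to zero at both ends, and its derivative is a positive function times a decreasing function, then it is nonnegative.

\begin{proof}[Proof of Lemma~\ref{lem:mixture}]
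\emph{An auxiliary function.} For \(z>0\) put
\[
J(z)=z^\vartheta\int_0^zy^{-\vartheta}(2\beta\vartheta-\chi)f\,dy,\qquad c=\frac{2\beta\vartheta-1}{1-\vartheta}>0.
\]
Then \(J'=\vartheta J/z+(2\beta\vartheta-\chi)f\), and \(J(z)/z\to c\) as \(z\downarrow0\). By \eqref{eq:moments}, \(J\) decays faster than every power at infinity. We compute
\begin{align*}
(z^{-\vartheta}J)'&=z^{-\vartheta}f\cdot(2\beta\vartheta-\chi),\\
\bigl(z^{-\vartheta}(czf-J)\bigr)'&=z^{1-\vartheta}f\cdot(2\beta-c\chi),\\
\bigl(z^{-\vartheta}(f-J)\bigr)'&=-\vartheta z^{-1-\vartheta}\chi f.
\end{align*}
The sign rule applies to the first two functions, and the third decreases to zero. Hence
\begin{equation}\label{eq:J}
0\le J\le f\qquad\text{and}\qquad J\le czf.
\end{equation}

\emph{The law of \(S\).} Define
\[
w=(1+2\beta\vartheta z)f-(1-\vartheta)J,\qquad V=(1-\vartheta)\Bigl(\beta f+\frac J{2z}\Bigr).
\]
Then \(w(0+)=1\) and \(V(0+)=\beta-\frac12\), and \eqref{eq:J} gives
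\begin{equation}\label{eq:V}
V\le(\beta-\tfrac12)f.
\end{equation}
The definitions and the formula for \(J'\) give
\begin{equation}\label{eq:wV}
w+2zV=\chi f,\qquad 2\vartheta zV'=(1-\vartheta)w'.
\end{equation}
Put \(m=f''+2V\). Differentiating the first identity and using the second yields
\[
w'=-\vartheta m,\qquad 2zV'=-(1-\vartheta)m,\qquad(z^{1-\vartheta}m)'=z^{1-\vartheta}\chi f\cdot(6\beta-\chi^2).
\]
By the sign rule, \(m\ge0\). Thus \(w\) is the survival function of a positive random variable \(\tau\) with density \(\vartheta m\). Set
\[
S=\frac{1+\vartheta}{2\vartheta}\,\tau,\qquad\text{so that}\qquad\frac{a^2}{4S}=\frac{1-\vartheta}{2\vartheta\tau}.
\]
The function \(f+zw+z^2V\) has derivative \(-(1+\vartheta)zm/2\). Integrating from \(z\) to infinity gives
\begin{equation}\label{eq:tails}
\E[S;\tau>z]=f(z)+zw(z)+z^2V(z),\qquad\E\Bigl[\frac{a^2}{4S};\tau>z\Bigr]=V(z).
\end{equation}
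Letting \(z\downarrow0\) proves the two moment identities of the lemma.

\emph{The probability bound.} The roots of \(Q_S\) are \(\tau\) and \(-\tau/\rho\), where \(\rho=(1-\vartheta)/(1+\vartheta)<1\). Hence \(\Prob[Q_S(x)>0]\ge w(|x|)\). By \eqref{eq:V} and \eqref{eq:wV},
\[
w(z)\ge(1+z)f(z)\ge e^{-(\beta+1/2)z^2}\ge e^{-2\beta z^2}.
\]

\emph{The expectation bound.} Let \(F(x)=\E[Q_S(x)^+]\). For \(x\ge0\), \eqref{eq:tails} gives \(F(x)=\E[Q_S(x);\tau>x]=f(x)\). For \(x<0\), put \(z=-\rho x\) and \(H=z-x=2z/(1-\vartheta)\), so that \(HV(z)=2\beta zf(z)+J(z)\). Now \(Q_S(x)>0\) exactly when \(\tau>z\). We may differentiate under the expectation, because \(S\) is atomless and \(\E[1/S]<\infty\). By \eqref{eq:wV} and \eqref{eq:tails},
\begin{align*}
F(x)&=f(z)+(z-x)w(z)+(z^2-x^2)V(z)=f(z)+H\bigl(f(z)-J(z)\bigr),\\
F'(x)&=-w(z)-2xV(z)=-\chi(z)f(z)+2HV(z).
\end{align*}
Since \(\chi(z)-\chi(x)=2\beta H\),
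\[
F'(x)+\chi(x)F(x)=H\bigl[2V(z)-2\beta f(z)+\chi(x)\bigl(f(z)-J(z)\bigr)\bigr].
\]
The first two terms in the bracket sum to at most \(-f(z)\), by \eqref{eq:V}. The last is at most \(f(z)\), by \eqref{eq:J} and \(\chi(x)\le1\). Thus \((F/f)'\le0\) on \((-\infty,0)\). As \(F(0)=f(0)\), we conclude that \(F\ge f\) there.
\end{proof}

\begin{proof}[Proof of \eqref{eq:kappa}]
The lemma gives \(\kappa(a)^2=2+a^2\E[1/S]\), which exceeds \(2+a^2\) by the strict form of Jensen's inequality. Next let \(\xi>0\) have density proportional to \(y^{-\vartheta}f(y)\), and put \(b=1/(2\beta)\). The identities \eqref{eq:moments} give \(\E[\xi]=\vartheta-b\) and \(\E[\xi^2]=b(1-2\vartheta+b)\). Hence \(0<\operatorname{Var}[\xi]=b-\vartheta^2\), and \(\kappa(a)^2=2/b<2/\vartheta^2=2+2a^2\). Finally, as \(a\to\infty\) we have \(\vartheta\to0\) and \(\beta\to\infty\), so dominated convergence gives
\[
\sqrt\beta\,(\vartheta-b)=\E[\sqrt\beta\,\xi]\longrightarrow\frac{\int_0^\infty ye^{-y^2}dy}{\int_0^\infty e^{-y^2}dy}=\frac1{\sqrt\pi}.
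\]
Since \(\sqrt\beta\,b\to0\) and \(a\vartheta\to1\), the limit in \eqref{eq:kappa} follows.
\end{proof}

\section{Exchange and finite-horizon budgets}\label{app:exchange}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(iii)]
By part (ii) of the theorem, the assumed strategy can exist only if \(\VCV(a,q)\subseteq\cE(g)\).

\emph{Allowance.} This example is due to \citet{do}. For \(q<p<1\), the law Bernoulli\((p)\) is in \(\VCV(0,q)\), since its only value above the mean is too likely to be omitted. Test the entropy condition with \(\pi=\text{Bernoulli}(u)\), \(0\le u<q\), and let \(p\downarrow q\). This gives
\begin{equation}\label{eq:bern}
\kl(u,q)\;g\Bigl(\frac{\sqrt{u(1-u)}}{q-u}\Bigr)\ge1.
\end{equation}
At \(u=0\) it reads \(d_qC_0\ge1\).

\emph{Scale.} It suffices to find \(\nu\in\VCV(a,1/2)\) and laws \(\pi\), with variance \(\sigma^2\) and mean \(\mu_\nu-\Delta<\mu_\nu\), along which
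\begin{equation}\label{eq:extremal}
\KL(\pi\Vert\nu)\to0\qquad\text{and}\qquad\KL(\pi\Vert\nu)\,\sigma^2/\Delta^2\to\kappa(a)^{-2}.
\end{equation}
Indeed, this implies \(1\le\eta_g(\nu)\le C_1^2/\kappa(a)^2\). For \(a=0\), take \(\nu=\frac34\delta_0+\frac14\delta_{-1}\) and move mass \(\Delta\downarrow0\) from \(0\) to \(-1\). For \(a>0\), let
\[
\nu=\bigl(\tfrac34-p_0\bigr)\delta_0+\tfrac14\delta_{-1}+p_0\,\mathrm{Par}(\alpha),
\]
where \(\mathrm{Par}(\alpha)\) has survival function \(x^{-\alpha}\) on \([1,\infty)\), and \(p_0>0\) is small in terms of \(a\). The mean \(\mu\) of \(\nu\) lies in \((-1/4,0)\).

We first check visibility. Let \(E\) omit probability \(0<p\le1/2\), so that \(0\in E\). If \(-1\notin E\), then \(b_E\le-3/16+O(p_0)<0\). Otherwise only Pareto mass is omitted, and \(p=p_0t^{-\alpha}\) for some \(t\ge1\). Among such sets, omitting \((t,\infty)\) maximizes the omitted first moment and minimizes the retained second moment. Since also \(|\int_Ex\,d\nu|\le1/4\),
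\[
0\le b_E\le p\Bigl(\frac{\alpha t}{\alpha-1}+\frac14\Bigr),\qquad
v_E\ge\frac14+\frac\alpha{2-\alpha}(pt^2-p_0)-\frac1{16(1-p_0)}.
\]
We have \(a^2=\alpha(2-\alpha)/(\alpha-1)^2\), so the terms in \(pt^2\) cancel in \(a^2v_E-b_E^2/p\). Using \(p\le pt\le p_0\), we obtain
\[
a^2v_E-b_E^2/p\ge3a^2/16-O(p_0)>0
\]
uniformly in \(E\). Thus \(\nu\in\VCV(a,1/2)\).

Now fix \(p_0\), put \(Y=X-\mu\), and let \(\lambda\downarrow0\). For continuous \(\varphi\) with \(|\varphi(y)|=O(\min\{|y|,y^2\})\),
\[
\E_\nu[\varphi(\lambda Y)]=p_0\alpha\lambda^\alpha\bigl(I[\varphi]+o(1)\bigr),\qquad I[\varphi]=\int_0^\infty\varphi(y)y^{-1-\alpha}\,dy.
\]
To see this, note that the atoms contribute \(O(\lambda^2)\). The tail contributes \(p_0\alpha\lambda^\alpha\int_{\lambda(1-\mu)}^\infty\varphi(y)(y+\lambda\mu)^{-1-\alpha}dy\), and dominated convergence applies because \(y+\lambda\mu\ge4y/5\) on this range.

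Let \(f(y)=e^{-y-\beta y^2}\) and \(\varphi_0=f-1+y\). Equation \eqref{eq:beta} says that \(I[\varphi_0]=0\). Integration by parts gives \(I[y\varphi_0']=\alpha I[\varphi_0]=0\), that is, \(I[y(1-f)]=2\beta I[y^2f]\). Put \(A_\lambda=p_0\alpha\lambda^\alpha I[y^2f]\), and define \(\pi\) by \(d\pi/d\nu=f(\lambda Y)/\E_\nu[f(\lambda Y)]\). Since \(\E_\nu[Y]=0\),
\[
\E_\nu[f(\lambda Y)]=1+o(A_\lambda),\qquad\lambda\Delta\sim2\beta A_\lambda,\qquad\lambda^2\sigma^2\sim\lambda^2\E_\pi[Y^2]\sim A_\lambda.
\]
Consequently
\[
\KL(\pi\Vert\nu)=\lambda\Delta-\beta\lambda^2\E_\pi[Y^2]-\log\E_\nu[f(\lambda Y)]\sim\beta A_\lambda.
\]
The second limit in \eqref{eq:extremal} is therefore \(1/(4\beta)=\kappa(a)^{-2}\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}(ii)]
A feasible pair satisfies the two lower bounds just proved, as well as \eqref{eq:bern} with \(g(r)=C_0+C_1^2r^2\). As \(u\downarrow0\), the left side of \eqref{eq:bern} is \(C_0d_q-C_0u\log(1/u)+O(u)\). This excludes \(C_0d_q=1\).

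For sufficiency, Cauchy--Schwarz gives
\[
g_{a,q}(r)\le\Bigl(\frac1{d_qC_0}+\frac{\kappa(a)^2}{C_1^2}\Bigr)(C_0+C_1^2r^2).
\]
By Theorems~\ref{thm:learner} and~\ref{thm:entropy}, ST-UCB with \(g_{a,q}\) is uniformly efficient as required. It meets the variance budget for all \(T\ge T_0\), where \(T_0\) does not depend on the instance. For \(T<T_0\), instead pull each arm once and then always pull an arm whose smallest observed reward is largest. On \((\delta_\theta,\pi)\), this rule abandons \(\pi\) at its first reward below \(\theta\). With \(r=\sigma_1(\pi)/(\theta-\mu_\pi)\), Cantelli's inequality gives \(\pi(X<\theta)\ge1/(1+r^2)\). The expected number of pulls is thus at most \(1+r^2\), which is within the budget because \(C_0,C_1,\log T\ge1\).
\end{proof}

\section{Proof of Theorem~\ref{thm:learner}}\label{app:learner}

Write \(\gamma=\gamma_\varepsilon\le1/2\), so that \(1/(1+\varepsilon)=1-\gamma\). Unless stated otherwise, the terms \(O(\cdot)\) and \(o(\cdot)\) and the phrase ``large \(T\)'' depend on \(g\) alone. We may assume that \(T\) is large, since \(N_i(T)\le T\) lets \(\zeta_T\) absorb finitely many horizons. The function \((1+r)g'(r)/g(r)\) is bounded, so
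\begin{equation}\label{eq:smooth}
g\bigl(r+h(1+r)\bigr)\le(1+O(h))\,g(r)\qquad(r\ge0,\ 0\le h\le1).
\end{equation}
We draw an infinite reward sequence for each arm in advance, so that all windows are defined.

\subsection{Optimism}

Let the optimal law \(\nu\) have mean \(\mu^\star\), and put \(\eta=\min\{1,\eta_g(\nu)\}\).

\begin{lemma}[One sample]\label{lem:sample}
For \(n\le T\) independent draws from \(\nu\) and \(\Lambda\le L\le6\Lambda\),
\[
\Prob[u_L<\mu^\star]\le\exp\bigl(-\eta L+O(\Lambda^{1-\gamma})\bigr).
\]
\end{lemma}

\begin{proof}
We may assume \(n>C_0L\). Put \(r=g^{-1}(n/L)\) and \(Y_j=\mu^\star-X_j\). The event in question is \(A=\{\widehat\sigma<r\bar Y\}\), and \(C_1r\le(n/\Lambda)^\gamma\).

\emph{A fixed scale.} For a sample of size \(m\) and \(c,h,r'>0\), consider the event
\[
B=\{c\le\bar Y\le(1+h)c,\ \widehat\sigma\le r'\bar Y\}.
\]
Suppose \(\Prob[B]>0\). Given \(B\), the observations are exchangeable, with a common marginal \(\pi\). Hence \(\mu^\star-\mu_\pi=\E[\bar Y\mid B]\ge c\) and \(\E[|Y_1-\bar Y|^{1+\varepsilon}\mid B]=\E[\widehat\sigma^{1+\varepsilon}\mid B]\). Minkowski's inequality gives \(\sigma_\varepsilon(\pi)\le r'(1+h)c+hc\). The conditional law of the sample has relative entropy \(-\log\Prob[B]\) with respect to \(\nu^{\otimes m}\), and this is at least the sum of the relative entropies of its marginals. So
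\begin{equation}\label{eq:cell}
-\log\Prob[B]\ge m\KL(\pi\Vert\nu)\ge\frac{m\eta}{g(r'(1+h)+h)}.
\end{equation}

\emph{Scales near a reference value.} Let \(M=\max_j|Y_j|\). On \(A\),
\[
|Y_j-\bar Y|\le n^{1-\gamma}\widehat\sigma\le n\Lambda^{-\gamma}\bar Y/C_1,
\]
so \(0<M\le n\bar Y\) for large \(T\). Deleting one observation moves the mean by at most \(2n^{-\gamma}\widehat\sigma\), which is both \(O(\Lambda^{-\gamma})\bar Y\) and \(O(\Lambda^{-\gamma})\widehat\sigma\). By Minkowski's inequality, the new sample scale is at most \((n/(n-1)+2n^{-\gamma})\widehat\sigma\). Let \(h\) be a sufficiently large constant multiple of \(\Lambda^{-\gamma}\). Then, on \(A\), the full sample and each of its subsamples of size \(n-1\) have the property
\[
\mathcal A(y):\qquad y/(2n)\le\bar Y\le y\quad\text{and}\quad\widehat\sigma\le(1+h)r\bar Y
\]
with \(y=M\). For fixed \(y>0\), cover \([y/(2n),y]\) by \(O(\Lambda/h)\) intervals \([c,(1+h)c]\). By \eqref{eq:smooth} and \eqref{eq:cell}, a sample of \(n\) or \(n-1\) independent draws has the property \(\mathcal A(y)\) with probability at most
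\[
p_*=O(\Lambda/h)\exp\bigl(-\eta L(1-O(h))\bigr)\le\exp\bigl(-\eta L+O(\Lambda^{1-\gamma})\bigr).
\]

\emph{The reference value.} Let \(t=\inf\{y\ge0:\Prob[|Y_1|>y]\le L/n\}\). If \(t>0\), then \(\Prob[|Y_1|\ge t]\ge L/n\), so in all cases \(\Prob[M<t]\le e^{-L}\). Also \(\Prob[A,\,M=t]\le p_*\). On \(A\cap\{M>t\}\), there is an index \(j\) with \(|Y_j|>t\) such that the other observations have the property \(\mathcal A(|Y_j|)\). Conditioning on \(Y_j\) and summing over \(j\) bounds this probability by \(n\Prob[|Y_1|>t]\,p_*\le Lp_*\). Altogether \(\Prob[A]\le e^{-L}+(1+L)p_*\).
\end{proof}

\begin{lemma}[All windows and trimmings]\label{lem:optimism}
Let \(\mathcal F\) be the event that the index of the optimal arm ever falls below \(\mu^\star\). With the fine setting alone, \(\Prob[\mathcal F]\le T^{-\eta+o(1)}\). If \(\nu\in\cE(g)\), then \(\Prob[\mathcal F]=o(1/T)\), with or without the coarse setting.
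\end{lemma}

\begin{proof}
Fix a setting \((k,L)\), a window of length \(n\le T\), and counts \(k_\pm\le k\). Generate the rewards by applying the quantile function of \(\nu\) to independent uniform variables \(U_j\), and trim in the order of the \(U_j\). Let \(b=\min\{1,4\Lambda/n\}\). Except with probability \(2T^{-3/2}\), the \(k_-\) smallest uniforms lie in \([0,b]\) and the \(k_+\) largest lie in \([1-b,1]\). This is trivial for \(b=1\). Otherwise it follows from Chernoff's bound, by which a binomial variable of mean \(4\Lambda\) is at most \(\Lambda\) with probability at most \(e^{-(3-\log4)\Lambda}\).

Take a union bound over the two sets of deleted positions. For fixed sets, their uniforms lie in the stated intervals with probability \(b^{k_-+k_+}\), independently of the other observations, to which Lemma~\ref{lem:sample} applies. For \(j\le k\) we have \(\binom njb^j\le(4\Lambda)^j/j!\le(4e\Lambda/k)^k\). There are \(O(\Lambda^5)\) choices of window and counts. The setting \((k,L)\) therefore contributes at most
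\[
O(\Lambda^5)\Bigl[T^{-3/2}+(4e\Lambda/k)^{2k}\exp\bigl(-\eta L+O(\Lambda^{1-\gamma})\bigr)\Bigr]
\]
to \(\Prob[\mathcal F]\). In the fine setting the second term is \(\exp(-\eta\Lambda-\eta\Lambda/\log\Lambda+O(\Lambda^{1-\gamma}\log\Lambda))\). In the coarse setting with \(\eta=1\) it is at most \(T^{-1.2+o(1)}\), because \(2\log(4e)<4.8\). Both claims follow.
\end{proof}

\subsection{Competitors}

Fix a competitor \(i\) with mean \(\mu_i\) and gap \(\Delta\). Call one of its windows \emph{decisive} if a trimming used by the index has \(u_L<\mu^\star\). Outside \(\mathcal F\), the arm is never pulled after it completes a decisive window. Suppose that each window of grid length \(n\ge n_0\) is decisive with probability at least \(1-\iota\), where \(\iota=2\Lambda^{-1/4}\) and \(n_0\ge1\). The grid contains such a length with \(n\le(1+1/\Lambda)n_0+1\), and its \(\lceil\Lambda\rceil\) windows are independent. Hence
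\begin{equation}\label{eq:count}
\E[N_i(T)]\le\frac n{1-\iota}+T\iota^\Lambda+T\,\Prob[\mathcal F]\le(1+o(1))\,n_0+O(1)+T\,\Prob[\mathcal F].
\end{equation}
It remains to find \(n_0\).

\textbf{A good trimming.} Now write \(Y=X-\mu_i\) and \(\Psi(M)=\E[\min\{|Y/M|,|Y/M|^{1+\varepsilon}\}]\). Suppose \(n>k\) and \(n\Psi(M)\le k/2\). Over a window of length \(n\), consider the sums
\[
\sum_j\mathbf1_{\{|Y_j|>M\}},\qquad\sum_j\frac{Y_j}M\mathbf1_{\{|Y_j|\le M\}},\qquad\sum_j\Bigl|\frac{Y_j}M\Bigr|^{1+\varepsilon}\mathbf1_{\{|Y_j|\le M\}}.
\]
Each has variance at most \(k/2\) and mean at most \(k/2\) in absolute value; for the middle sum this uses \(\E[Y]=0\). By Chebyshev's inequality, with probability at least \(1-\frac32k^{-1/2}\ge1-\iota\), all three are at most \(k'=k/2+k^{3/4}\) in absolute value. For large \(T\) we have \(k'\le2k/3\). On this event, deleting the observations with \(|Y_j|>M\) is a \(k\)-trimming. Its size \(n'\ge n-k\), mean and scale satisfy
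\begin{equation}\label{eq:trim}
|\bar X-\mu_i|\le\frac{Mk'}{n'},\qquad\widehat\sigma\le M\Bigl(\frac{k'}{n'}\Bigr)^{1-\gamma}+\frac{Mk'}{n'}.
\end{equation}

\textbf{Parts (a) and (c).} Use the fine setting. Let \(\sigma=\sigma_\varepsilon(\nu_i)<\infty\), fix \(\delta>0\), and put \(n_0=(1+\delta)L\,g(\sigma/\Delta)\). If \(\sigma=0\), every window of length \(n\ge n_0\) is decisive. Otherwise take \(M=\sigma(2n/k)^{1-\gamma}\), which gives \(n\Psi(M)\le k/2\). Since \(n\ge C_0\Lambda\), we have \(n'\sim n\) and \(k'/n'\to0\), while \(k'\sim k/2\). Since also \(n\ge\Lambda(C_1\sigma/\Delta)^{1/\gamma}\), \eqref{eq:trim} gives
\[
\widehat\sigma\le(1+o(1))\sigma,\qquad|\bar X-\mu_i|=O\bigl(\sigma(k/n)^\gamma\bigr)=O(\Lambda^{-\gamma/2})\Delta.
\]
By \eqref{eq:smooth},
\[
L\,g\Bigl(\frac{\widehat\sigma}{\mu^\star-\bar X}\Bigr)\le(1+o(1))L\,g(\sigma/\Delta)<n'
\]
once \(T\) is large in terms of \(g\) and \(\delta\). The window is then decisive by \eqref{eq:invert}. As \(L\sim\Lambda\) and \(\delta\) is arbitrary, \eqref{eq:count} and Lemma~\ref{lem:optimism} prove (a) and (c).

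\textbf{Part (b).} Use the coarse setting, in which \(k=\Lambda\) and \(L=6k\). Put \(B=\Delta/(1+14\bar C_1)\) and \(M=Bn/k\), and suppose that
\begin{equation}\label{eq:coarse}
n\ge(3+8\bar C_0)k\qquad\text{and}\qquad M\Psi(M)\le B/2.
\end{equation}
The second condition is \(n\Psi(M)\le k/2\). The first gives \(n'\ge2n/3\) and \(n'\ge8\bar C_0k\), so \(k'/n'\le k/n\le1\). From \eqref{eq:trim},
\[
\mu^\star-\bar X\ge\Delta-B=14\bar C_1B,\qquad\widehat\sigma\le2B(n'/k')^\gamma\le2B(2n'/k)^\gamma.
\]
Because \(1/\gamma\ge2\),
\[
L\,g\Bigl(\frac{\widehat\sigma}{\mu^\star-\bar X}\Bigr)\le6k\Bigl(\bar C_0+\frac{2n'}{49k}\Bigr)\le\Bigl(\frac34+\frac{12}{49}\Bigr)n'<n',
\]
and the window is decisive.

For \(0<\varepsilon'\le\varepsilon\) we have \(M\Psi(M)\le\sigma_{\varepsilon'}(\nu_i)^{1+\varepsilon'}M^{-\varepsilon'}\). So \eqref{eq:coarse} holds for all
\[
n\ge n_0=\Lambda\max\bigl\{3+8\bar C_0,\ (2\sigma_{\varepsilon'}(\nu_i)/B)^{1/\gamma_{\varepsilon'}}\bigr\},
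\]
and \eqref{eq:count} with Lemma~\ref{lem:optimism} gives the stated bound. For an arbitrary integrable competitor, \(M\Psi(M)=\E[\min\{|Y|,|Y|^{1+\varepsilon}M^{-\varepsilon}\}]\) tends to zero as \(M\to\infty\), by dominated convergence. Then \eqref{eq:coarse} holds as soon as \(n/\Lambda\) exceeds a constant that depends on the instance and on \(g\) but not on \(T\). This gives \(\E[N_i(T)]=O(\log T)\). \qed

\end{document}
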